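# Personalized Federated Learning with Differential Privacy: The Optimal Trade-off between Accuracy and Privacy

Claude

*Autonomous unpublished manuscript*

***Abstract*—Devices that train personalized models together can benefit from learning how their tasks are related, but their messages may expose private records. Hu, Guo, Li, Pei and Gong proposed a differentially private scheme for this problem. Their convergence theorems hold the task relationships fixed and do not quantify the accuracy lost to noise. This paper determines that loss for the full problem. With $m$ devices, $n$ records per device, $d$ features and $\rho$-zero-concentrated privacy against the server, the optimal excess objective has order $\frac{L^2}{\lambda}\min\{n^2m,\ n\sqrt{m/\rho}+(d+m)/\rho\}$. Here $L$ is the Lipschitz constant of the loss and $\lambda$ is the regularization parameter. The upper and lower bounds match up to absolute constants and extend to arbitrary unequal sample sizes. The upper bound improves polynomially on those given by general private convex optimization, and it is attained by a scheme that tolerates inexact local solvers and node dropping. We also determine the optimal population error for equal sample sizes.**

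## I. Introduction

Phones, wearables and other sensing devices hold data that are useful for prediction and sensitive for their owners. One device rarely has enough data to train a good model, and one shared model rarely suits every user. Federated multi-task learning [2], [3] therefore trains a model for each device, together with a matrix describing how the devices are related.

Hu, Guo, Li, Pei and Gong [1] added differential privacy to this approach by perturbing each upload. Their analysis leaves three issues. First, their convergence results [1, Theorems 3 and 4] concern the dual of a subproblem in which the relationship matrix is frozen. Second, these results contain no term for the noise required by their privacy result [1, Theorem 5], so they do not say how good the released models are at a given budget. Third, there is no lower bound against which to judge a scheme.

General results on private convex optimization address the first two issues in part. The objective is not strongly convex, so these results multiply the size of the solution by the size of the noise. The table shows what they give for this problem, in units of $L^2/\lambda$, with $\sigma=\rho^{-1/2}$. Every entry can also be capped at $n^2m$.

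| Method | Excess objective | $d=m=n$, constant $\sigma$ |
|---|---|---|
| Euclidean noisy gradient methods, as in [4], [5] | $\sigma n\sqrt m\,\sqrt{dm}$ | $n^{5/2}$ |
| Nuclear-norm private mirror descent [6], ignoring logarithms | $\sigma n\sqrt m\,\sqrt{d+m}$ | $n^2$ |
| **This paper, upper and lower bound** | $\sigma n\sqrt m+\sigma^2(d+m)$ | $n^{3/2}$ |

Thus the dimension enters the optimal error only at second order in the noise. The reason is that a matrix of summed local gradients has bounded Frobenius norm, so few of its singular values can be large. We exploit this through a smoothing of the regularizer.

The contributions are the following.

- We give a private scheme for the joint problem over models and relationships. Its error after $K$ rounds is an $O(1/K)$ term plus a noise floor independent of $K$.
- We prove a matching lower bound for all sample sizes $n_1,\dots,n_m$. It allows any amount of interaction and data reuse.
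- We obtain matching bounds for the population objective when the sample sizes are equal.

Sections II and III give the preliminaries and the problem. Section IV states the main theorem and the scheme. Sections V, VI and VII analyze convergence, privacy and optimality. Section VIII discusses related work, and Section IX concludes.

## II. Preliminaries

Two datasets are neighbors if one is obtained from the other by replacing a record. A mechanism is $(\epsilon,\delta)$-DP if its output laws $P,Q$ on neighbors satisfy $P(E)\le e^\epsilon Q(E)+\delta$ for every event $E$. It is $\rho$-zCDP if their Rényi divergence of every order $a>1$ is at most $\rho a$. In terms of the moments accountant used in [1], this is the bound $\mu(\gamma)\le\rho\gamma(\gamma+1)$ for all $\gamma>0$.

We use three facts from [7]. Adding $\mathcal N(0,s^2I)$ to a function of $\ell_2$-sensitivity $b$ is $b^2/(2s^2)$-zCDP. The parameters $\rho$ add under adaptive composition. Finally, $\rho$-zCDP implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP.

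The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. For a matrix $Y$ with singular values $s_1\ge s_2\ge\cdots$, put
$$\tau(Y)=\Big(\sum_{i\ge2}s_i^2\Big)^{1/2}.$$
This is the Frobenius distance to the matrices of rank at most one, so it is 1-Lipschitz. A star on a function denotes its convex conjugate. The letters $c,C$ denote positive absolute constants whose values may change.

## III. Problem Setting

Let $d,m\ge2$. Device $t$ holds $n_t$ records $(x_t^i,y_t^i)$, with $x_t^i\in\mathbb R^d$ and $\|x_t^i\|\le1$. The sizes are public and ordered as $n_1\ge\dots\ge n_m\ge1$. Each loss $\ell_t(\cdot,y)$ is convex and $L$-Lipschitz. For $W=[w_1,\dots,w_m]$, write
$$F_t(w)=\sum_{i=1}^{n_t}\ell_t(w^Tx_t^i,y_t^i),\qquad F(W)=\sum_tF_t(w_t).$$
The problem of [1] is
$$\min_{W,\ \Omega\succeq0,\ \operatorname{tr}\Omega=1}\ \mathcal P(W,\Omega):=F(W)+\lambda\operatorname{tr}(W\Omega^{-1}W^T),\tag{1}$$
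with the penalty extended to singular $\Omega$ by lower semicontinuity.

For fixed $W\neq0$, a minimizer is $\Omega(W)=(W^TW)^{1/2}/\|W\|_*$ [2]. We set $\Omega(0)=I/m$. Substitution gives
$$\mathcal P(W):=\min_\Omega\mathcal P(W,\Omega)=F(W)+\lambda\|W\|_*^2 .$$
The *excess* of an output is its value in (1) minus the minimum. The optimal excess will be expressed through
$$\Gamma^2=\sum_{t\ge1}n_t^2,\qquad \Gamma_-^2=\sum_{t\ge2}n_t^2,$$
$$R(\sigma)=\min\Big\{\Gamma^2,\ \ \sigma\Gamma_-+d\sigma^2+\sum_t\min(n_t^2,\sigma^2)\Big\}.\tag{2}$$
Note that $R(\sigma)\le R(a\sigma)\le a^2R(\sigma)$ for $a\ge1$.

The substitution $W=\frac{L}{2\lambda}W'$, followed by division of the objective by $L^2/(2\lambda)$, reduces the problem to $L=1$ and $\lambda=1/2$. **We use this normalization everywhere except in the statements of Theorems 1 and 5 and the remark after Theorem 4.** The regularizer and its conjugate are then
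$$\psi(W)=\tfrac12\|W\|_*^2,\qquad \psi^*(Y)=\tfrac12\|Y\|^2.$$

## IV. Privacy-Preserving Distributed Framework

### A. Threat Model and Design Goals

As in [1], the server is untrusted and holds the learned models. A *protocol* has finitely many steps. At each step, a party determined by the earlier messages sends a message computed from those messages, its own data and its own independent coins. The transcript $\mathcal T$ consists of all messages, including the output. A protocol is private if $\mathcal T$ is private with respect to every record of every device.

Our goal is the smallest excess that a private protocol can guarantee.

**Theorem 1 (Optimal trade-off).** *Let $0<\rho\le1/4$ and $\sigma=\rho^{-1/2}$.*

*(a) Algorithm 1 with $K=\lceil\Gamma^2/R(\sigma)\rceil$ rounds is $\rho$-zCDP. For all losses and data as in Section III, its expected excess is at most $C\frac{L^2}{\lambda}R(\sigma)$.*

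*(b) For the loss $\ell_t(a,y)=-Lya$, $y\in\{\pm1\}$, every $\rho$-zCDP protocol has expected excess at least $c\frac{L^2}{\lambda}R(\sigma)$ on some dataset.*

*(c) Let $0<\epsilon\le1$ and $0<\delta\le\min(\epsilon/100,\Gamma^{-2})$. Under $(\epsilon,\delta)$-DP, the upper bound holds with $\sigma=4\sqrt{\log(1/\delta)}/\epsilon$, and the lower bound holds with $\sigma=1/\epsilon$.*

### B. Proposed Privacy-Preserving Scheme

*1) Screening:* If $R(\sigma)=\Gamma^2$, all devices stay silent. Otherwise, those with $n_t<\sigma$ stay silent. Silent devices receive the model $0$. In the rest of this subsection and in Section V-A, all quantities refer to the remaining devices, and $m=1$ is allowed.

*2) Server step:* Put $D=d+m$ and $\mathcal S(Y)=\begin{pmatrix}0&Y\\Y^T&0\end{pmatrix}$. For $\eta,\kappa>0$, define
$$N(Y)=\min_{u>\|Y\|}\big\{u+\eta^2\operatorname{tr}(uI-\mathcal S(Y))^{-1}\big\}-2\eta,$$
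$$H=\tfrac12N^2,\qquad h(Y)=\min_U\Big\{H(U)+\frac{\|Y-U\|_F^2}{2\kappa}\Big\}.\tag{3}$$
Up to the shift by $2\eta$, $N$ is a known resolvent smoothing of the largest eigenvalue [8], [9]. The server turns dual information into models through $\nabla h$. Evaluating it takes one singular value decomposition and a strongly convex minimization in $\min(d,m)$ variables.

*3) Device step:* Let $g_t(v)=F_t^*(-v)$, which is finite only if $\|v\|\le n_t$. The variable $v$ corresponds to $X_t\alpha_t$ in the dual formulation of [1]. Put $A_k=k(k+1)/2$. In round $k$, device $t$ receives $\bar w_{t,k}$ and approximately minimizes
$$\mathcal G_{t,k}(v)=A_k\big[g_t(v)+\langle\bar w_{t,k},v\rangle\big]+2K\|v\|^2.\tag{4}$$

> **Algorithm 1**
>
> Set $\eta=\sqrt{8/\rho}$, $\kappa=4/K$ and $\widetilde V_0=0$. For $k=1,\dots,K$:
>
> 1. The server computes
> $$Y_k=\frac{\sum_{j<k}j\widetilde V_j+k\widetilde V_{k-1}}{A_k},\qquad W_k=\nabla h(Y_k),\qquad \bar W_k=\frac{\sum_{j\le k}jW_j}{A_k}.$$
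> It sends column $\bar w_{t,k}$ of $\bar W_k$ to device $t$.
> 2. Device $t$ uses any deterministic solver to find $v_{t,k}$ with $\mathcal G_{t,k}(v_{t,k})\le\min\mathcal G_{t,k}+2K$.
> 3. Device $t$ uploads $v_{t,k}+\mathcal N(0,K\eta^2I_d)$. The uploads form the columns of $\widetilde V_k$.
>
> Output $\widehat W=\bar W_K$, padded with zeros for silent devices, and $\Omega(\widehat W)$.

The weights and the reuse of the last upload follow accelerated primal-dual methods [10], [11].

*4) Device heterogeneity:* Devices may use different solvers. For example, the conditional gradient method [12] meets the tolerance in step 2 after a fixed number $O(n_t^2)$ of subgradient evaluations of $F_t$.

The server waits for every upload, and we assume that response times are independent of the records and the privacy noise. Suppose a device misses each clock cycle with conditional probability at most $p_{\max}<1$. A round then exceeds $j$ cycles with probability at most $mp_{\max}^j$. Hence training takes $O(K\log(2m)/(1-p_{\max}))$ cycles in expectation, and the output is unchanged.

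## V. Convergence Analysis

The following lemma controls both the bias of the smoothing and its response to Gaussian noise by
$$J(Y)=\eta^2D+\eta\,\tau(Y).$$

**Lemma 1.** *The function $h$ is convex and smooth, and $\nabla h$ is $(1/\kappa)$-Lipschitz in Frobenius norm. Let $\varphi=h^*$, and let $Z$ have independent standard normal entries. For all $W,Y$ and $s\ge0$:*

*(a) $\varphi(W)\le(1+\kappa)\psi(W)$;*

*(b) $\varphi(\nabla h(Y))\ge\psi(\nabla h(Y))-4J(Y)$;*

*(c) $\mathbb Eh(Y+sZ)-h(Y)\le16(s/\eta)^2\,(J(Y)+\eta sD)$;*

*(d) $\mathbb E\psi^*(Y+\eta Z)-\psi^*(Y)\le36J(Y)$.*

*Proof:* See Appendix A. ∎

### A. Convergence rate on the participating devices

**Theorem 2 (Convergence with noise).** *For every $K\ge1$ and $\rho\le1/4$,*
$$\mathbb E\mathcal P(\bar W_K)-\min\mathcal P\le\frac{6\Gamma^2}{K}+C\big(\sigma\Gamma_-+\sigma^2(d+m)\big).$$

*Proof:* Let $W^\star$ be a minimizer. There is $V^\star\in-\partial F(W^\star)\cap\partial\psi(W^\star)$, so $\|W^\star\|_*=\|V^\star\|\le\Gamma$.

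Write $\widetilde V_k=V_k+\xi_k$, where $\xi_k$ is the noise and $V_0=\xi_0=0$. Put $\Delta_k=V_k-V_{k-1}$ and $g(V)=\sum_tg_t(v_t)$.

*Step 1: the devices.* The sum of the local objectives (4) is
$$Q_k(V)=\sum_{j\le k}j\big[g(V)+\langle W_j,V\rangle\big]+2K\|V\|_F^2 .$$
Let $Q_k^\circ$ be its minimum and $V_k^\circ$ its minimizer. Then $Q_0^\circ=0$, and $Q_k(V_k)\le Q_k^\circ+2mK$ for all $k\ge0$. Strong convexity gives
$$Q_{k-1}(V_k)-Q_{k-1}^\circ+2mK\ge2K\big(\|V_k-V_{k-1}^\circ\|_F^2+\|V_{k-1}-V_{k-1}^\circ\|_F^2\big)\ge K\|\Delta_k\|_F^2.$$
Therefore
$$Q_k^\circ\ge Q_{k-1}^\circ+k\big[g(V_k)+\langle W_k,V_k\rangle\big]+K\|\Delta_k\|_F^2-4mK.$$
Evaluating $Q_K$ at a point of $-\partial F(\bar W_K)$ gives $Q_K^\circ\le-A_KF(\bar W_K)+2K\Gamma^2$. Also $g(V_k)\ge-\langle V_k,W^\star\rangle-F(W^\star)$. Summing over $k$ yields
$$A_K\big[F(\bar W_K)-F(W^\star)\big]\le\sum_k\Big(k\langle V_k,W^\star-W_k\rangle-K\|\Delta_k\|_F^2\Big)+2K\Gamma^2+4mK^2.\tag{5}$$

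*Step 2: the server.* Let $G_0=0$ and $G_k=A_k^{-1}\sum_{j\le k}j\widetilde V_j$. Define
$$B_k=h(G_k)-h(Y_k)-\langle W_k,G_k-Y_k\rangle .$$
Since $h(Y_k)=\langle W_k,Y_k\rangle-\varphi(W_k)$, Fenchel's inequality gives
$$\begin{aligned}A_kh(G_k)&=A_k\big[\langle W_k,G_k\rangle-\varphi(W_k)+B_k\big]\\&\le A_{k-1}h(G_{k-1})+k\big[\langle W_k,\widetilde V_k\rangle-\varphi(W_k)\big]+A_kB_k.\end{aligned}$$
Sum over $k$ and use $h(G_K)\ge\langle G_K,W^\star\rangle-\varphi(W^\star)$ to get
$$\sum_kk\big[\langle\widetilde V_k,W^\star-W_k\rangle+\varphi(W_k)-\varphi(W^\star)\big]\le\sum_kA_kB_k.\tag{6}$$

Add (5) and (6) and take expectations. The inner products cancel because $\xi_k$ is centered and independent of $W_k$. Now apply Lemma 1(a,b), the convexity of $\psi$, and the bounds $A_K\ge K^2/2$ and $\kappa\psi(W^\star)\le2\Gamma^2/K$. This gives
$$\mathbb E\mathcal P(\bar W_K)-\mathcal P(W^\star)\le\frac{6\Gamma^2}K+8m+\frac1{A_K}\sum_k\mathbb E\big[A_kB_k-K\|\Delta_k\|_F^2+4kJ(Y_k)\big].\tag{7}$$

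*Step 3: the noise.* Fix $k$, and put $\gamma=k/A_k=2/(k+1)$ and $a=(2k-1)/A_k\in[\gamma,2\gamma]$. The matrix $Y'=Y_k-a\xi_{k-1}$ depends only on $\xi_1,\dots,\xi_{k-2}$.

Each of $Y_k$ and $Y'$ is a convex combination of $V_0,\dots,V_{k-1}$ plus a weighted sum of noise matrices. The convex combination has $\tau\le\Gamma_-$, as one sees by comparing it with its first column alone. The noise weights are nonnegative, are at most $2\gamma$, and sum to at most one. So the noise part has entry variance at most $2\gamma K\eta^2$. Using $\sqrt{dm}\le D/2$, we obtain
$$\max\{\mathbb EJ(Y_k),\mathbb EJ(Y')\}\le J_k:=\eta\Gamma_-+\eta^2D\big(1+\sqrt{\gamma K}\big).\tag{8}$$

Let $b(X)=h(Y'+X)-h(Y')-\langle\nabla h(Y'),X\rangle$. This function is convex, and $0\le b(X)\le K\|X\|_F^2/8$. Put
$$X_1=G_k-Y'=\gamma\Delta_k+\gamma\xi_k+(a-\gamma)\xi_{k-1},\qquad X_2=Y_k-Y'=a\xi_{k-1}.$$
By convexity and nonnegativity,
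$$B_k=b(X_1)-b(X_2)+\langle\nabla b(X_2),X_2-X_1\rangle\le b(X_1)+b(2X_2-X_1).$$
A second use of convexity gives
$$B_k\le\tfrac12\big[b(2\gamma\Delta_k)+b(-2\gamma\Delta_k)\big]+\tfrac12\big[b(Z_+)+b(Z_-)\big],$$
where $Z_\pm=\pm2\gamma\xi_k+2(a\mp\gamma)\xi_{k-1}$.

The first term is at most $K\gamma^2\|\Delta_k\|_F^2/2$. Each $Z_\pm$ is independent of $Y'$ and has independent centered Gaussian entries with a common variance at most $40\gamma^2K\eta^2$. Lemma 1(c) and (8) therefore give $\mathbb Eb(Z_\pm)\le C\gamma^2KJ_k$.

Since $A_k\gamma^2\le2$, the $k$th summand of (7) is at most $CKJ_k$. Moreover $\sum_{k\le K}\sqrt{2K/(k+1)}\le3K$, so
$$\sum_kJ_k\le K(\eta\Gamma_-+4\eta^2D).$$
The theorem follows from $\eta^2=8\sigma^2$ and $m\le\sigma^2D$. ∎

### B. Cost of screening

**Lemma 2.** *Suppose a model has excess $e$ for the problem restricted to a set $S$ of devices. After padding with zeros, its excess for the full problem is at most $e+\frac12\sum_{t\notin S}n_t^2$.*

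*Proof:* For any split of the columns, $\|Y\|^2\le\|Y_S\|^2+\|Y_{S^c}\|^2$. Taking conjugates gives $\psi(W)\ge\psi(W_S)+\psi(W_{S^c})$. Hence $\min\mathcal P\ge\min\mathcal P_S+\min\mathcal P_{S^c}$, where subscripts denote the restricted problems. Since $\psi\ge\frac12\|\cdot\|_F^2$ and $F_t$ is $n_t$-Lipschitz,
$$\min\mathcal P_{S^c}\ge\sum_{t\notin S}\big(F_t(0)-n_t^2/2\big).$$
Padding adds exactly $\sum_{t\notin S}F_t(0)$ to the objective. ∎

## VI. Privacy Analysis

**Lemma 3 (Per-round sensitivity).** *Given the earlier messages, replacing one record of device $t$ changes $v_{t,k}$ by at most $4$.*

*Proof:* The exact minimizer $v$ of (4) satisfies $-v\in\partial F_t(\bar w_{t,k}+4Kv/A_k)$. Let $v'$ be the exact minimizer for a neighboring dataset. Write $-v=p+q$ and $-v'=p'+q'$. Here $p,p'$ are subgradients of the sum over common records, and $\|q\|,\|q'\|\le1$.

Monotonicity of the subdifferential gives $\langle p-p',v-v'\rangle\ge0$. Thus $\|v-v'\|^2\le\langle q'-q,v-v'\rangle$, and $\|v-v'\|\le2$. By strong convexity, the point found in step 2 is within distance $1$ of the exact minimizer on each dataset. ∎

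**Theorem 3 (End-to-end privacy).** *Algorithm 1 is $\rho$-zCDP.*

*Proof:* Given the earlier messages, a record affects only its own device's upload. By Lemma 3, each round is zCDP with parameter $16/(2K\eta^2)=\rho/K$. Compose over the $K$ rounds. Screening uses only public quantities, and the server's work is post-processing. ∎

*Proof of Theorem 1(a) and the upper bound in (c):* If all devices are silent, Lemma 2 bounds the excess by $\Gamma^2/2$, and in this case $R(\sigma)=\Gamma^2$. Otherwise let $S=\{t:n_t\ge\sigma\}$. Theorem 2 and Lemma 2 bound the expected excess by
$$\frac{6\Gamma^2}K+C\big(\sigma\Gamma_-+d\sigma^2+|S|\sigma^2\big)+\frac12\sum_{t\notin S}n_t^2\le CR(\sigma).$$
Privacy is Theorem 3. For (c), take $\rho=\epsilon^2/(16\log(1/\delta))$ and use the conversion in Section II. ∎

## VII. Optimality Analysis

We treat both privacy notions together. The protocol is either $(\epsilon,\delta)$-DP with parameters as in Theorem 1(c), or $\rho$-zCDP with $\rho\le1/4$. In the second case we define $\epsilon=2\sqrt\rho$ and $\delta=0$. In the lower-bound arguments, $\sigma=1/\epsilon$. For zCDP this changes $R(\sigma)$ by a factor of at most four.

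The transcript laws on neighbors have total variation distance at most
$$\upsilon:=\min(0.48,\ 0.51\epsilon).\tag{9}$$
This follows from the standard bound $\tanh(\epsilon/2)+\delta$ in the first case, and from Pinsker's inequality in the second.

We also use the rectangle property of protocols [13]: independent device inputs remain independent conditionally on $\mathcal T$. It holds because each message reweights only the input and coins of its sender.

Take the linear loss with all labels equal to $1$. Then $F(W)=-\langle G,W\rangle$, where column $t$ of $G$ is $\sum_ix_t^i$. The excess of any pair $(W,\Omega)$ is at least
$$\mathcal E(W;G)=\tfrac12\|G\|^2-\langle G,W\rangle+\tfrac12\|W\|_*^2 .$$
For random $G$, conditioning on $\mathcal T$ and minimizing over $W$ gives
$$\mathbb E\mathcal E(\widehat W;G)\ge\tfrac12\mathbb E\|G\|^2-\tfrac12\mathbb E\big\|\mathbb E[G\mid\mathcal T]\big\|^2.\tag{10}$$

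**Lemma 4 (Hidden signs).** *Suppose each device independently draws a uniform sign $\zeta_t$ and then its data given $\zeta_t$. Suppose that, for each $t$, the laws of $\mathcal T$ given $\zeta_t=\pm1$ are within total variation distance $0.48$.*

*(i) If $G$ has columns $b_t\zeta_te_1$, then $\mathbb E\mathcal E(\widehat W;G)\ge0.26\sum_tb_t^2$.*

*(ii) Suppose columns $2p-1$ and $2p$ of $G$ are $(a_p+b_p\zeta_{2p-1})e_1$ and $(a_p+b_p\zeta_{2p})e_2$, and any unpaired column is zero. Then $\mathbb E\mathcal E(\widehat W;G)\ge c\,(\sum_pa_p^2b_p^2)^{1/2}$.*

*Proof:* Put $\hat\zeta_t=\mathbb E[\zeta_t\mid\mathcal T]$. Then $\mathbb E\hat\zeta_t^2\le\mathbb E|\hat\zeta_t|\le0.48$. Part (i) follows from (10).

In (ii), the two nonzero rows have disjoint supports. If $S_1,S_2$ are their squared norms, then
$$\|G\|^2=\max(S_1,S_2),\qquad \|\mathbb E[G\mid\mathcal T]\|^2\le\max_i\mathbb E[S_i\mid\mathcal T].$$
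Let $\Lambda=S_1-S_2=2\sum_pa_pb_p(\zeta_{2p-1}-\zeta_{2p})$. By (10),
$$\mathbb E\mathcal E\ge\tfrac14\big(\mathbb E|\Lambda|-\mathbb E|\mathbb E[\Lambda\mid\mathcal T]|\big).$$
The sharp Khintchine inequality [14] gives $\mathbb E|\Lambda|\ge(0.5\,\mathbb E\Lambda^2)^{1/2}$. The rectangle property gives $\mathbb E\hat\zeta_s\hat\zeta_t=\mathbb E\zeta_s\zeta_t=0$ for $s\ne t$. Hence $\mathbb E|\mathbb E[\Lambda\mid\mathcal T]|\le(0.48\,\mathbb E\Lambda^2)^{1/2}$, which proves (ii). ∎

**Lemma 5 (Hidden direction).** *Let $\theta\in[-\frac12,\frac12]^d$ have independent coordinates with density $2\cos^2(\pi\theta_l)$. Given $\theta$, let $j_t$ fixed positions of device $t$ hold independent records $z/\sqrt d$, where $z\in\{\pm1\}^d$ has independent coordinates and mean $\theta$. Let all other feature vectors be zero. Then every estimator $\hat\theta(\mathcal T)$ satisfies*
$$\mathbb E\|\hat\theta-\theta\|^2\ge\frac{c\,d}{1+(\epsilon^2/d+\delta)\sum_tj_t^2}.$$

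*Proof:* See Appendix B. ∎

### A. Empirical objective

**Theorem 4 (Lower bound).** *The worst-case expected excess $\mathcal R$ of the protocol is at least $cR(1/\epsilon)$.*

*Proof:* Let $j=\max(1,\lfloor\sigma/2\rfloor)$, so $\sigma/4\le j\le\sigma$. By (9), replacing $j$ records changes the transcript law by at most $0.48$ in total variation.

*Individual devices.* Give device $t$ exactly $\min(n_t,j)$ copies of $\zeta_te_1$, and pad with zeros. Lemma 4(i) gives
$$\mathcal R\ge c\sum_t\min(n_t^2,\sigma^2)\ge cm.\tag{11}$$

*Two competing groups.* For every $p$ with $n_{2p}\ge2j$, take $a_p=n_{2p}-j$ and $b_p=j$. The columns in Lemma 4(ii) are realized by $a_p$ fixed records and $j$ signed records. Set all other feature vectors to zero. Since $a_p\ge n_{2p}/2$ and the sizes are nonincreasing,
$$\mathcal R\ge c\,\sigma\Big(\sum_{t\ge2,\ n_t\ge2j}n_t^2\Big)^{1/2}.\tag{12}$$

*A shared direction.* Let $S_0=\min(\Gamma^2,d\sigma^2)\ge1$. Choose integers $0\le j_t\le n_t$ with $S:=\sum_tj_t^2\in[S_0/4,S_0]$. This is possible because increasing one $j_t$ by one multiplies a positive $S$ by at most four.

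Use the data of Lemma 5, and put
$$\mathbf j=(j_t)_t,\qquad M=\mathbb E[G\mid\theta]=\theta\mathbf j^T/\sqrt d,\qquad \hat\theta=\sqrt d\,\widehat W\mathbf j/S.$$
As $(\epsilon^2/d+\delta)S\le2$, the lemma gives
$$\mathbb E\|\widehat W-M\|_F^2\ge\frac Sd\,\mathbb E\|\hat\theta-\theta\|^2\ge cS.\tag{13}$$
The matrix $M$ has rank at most one, so $\tau(G)\le\|G-M\|_F$. Using $\|W\|_*\ge\|W\|_F$,
$$\mathcal E(W;G)\ge\tfrac12\|W-G\|_F^2-\tfrac12\tau(G)^2\ge\tfrac14\|W-M\|_F^2-\|G-M\|_F^2 .$$
Also $\mathbb E\|G-M\|_F^2\le\sum_tj_t\le\sqrt{mS}$. The arithmetic-geometric mean inequality now gives $\mathcal R\ge cS-Cm$. Combining this with (11), we obtain
$$\mathcal R\ge c\min(\Gamma^2,d\sigma^2).\tag{14}$$

If $d\sigma^2\ge\Gamma^2$, then (14) proves the theorem. Otherwise, the part of $\sigma\Gamma_-$ omitted from (12) is at most
$$\sigma\Big(\sum_{n_t<2j}n_t^2\Big)^{1/2}\le\sigma^2+4\sum_t\min(n_t^2,\sigma^2).$$
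So (11), (12) and (14) cover every term of (2). ∎

This completes the proof of Theorem 1.

*Remark.* The lower bound also holds for the hinge loss used in [1] when $\lambda\ge n_1/2$. The linear problem is minimized by $uu^TG/(2\lambda)$, where $u$ is a top left singular vector of $G$. Its columns have norm at most one. The hinge loss dominates $1-ya$ and agrees with it at this minimizer, so its excess is at least the linear excess.

### B. Population objective

Suppose now that the records are independent, and identically distributed within each device. Subtract $\ell_t(0,y)$ from the loss, so that $\bar F=\mathbb EF$ and $\bar{\mathcal P}=\mathbb E\mathcal P$ are finite.

**Theorem 5 (Population error).** *Let $n_t=n$ for all $t$, and let $0<\rho\le1/4$. Over $\rho$-zCDP protocols, the optimal worst-case value of $\mathbb E\bar{\mathcal P}(\widehat W)-\min\bar{\mathcal P}$ is, up to absolute constants,*
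$$\frac{L^2}\lambda\Big(R(\rho^{-1/2})+n^{3/2}\sqrt m+nm\Big).$$
*Algorithm 1 attains it with $K$ as in Theorem 1.*

*Proof of the upper bound:* Let $W^\circ$ minimize $\bar{\mathcal P}$, and take $Y^\circ\in-\partial\bar F(W^\circ)\cap\partial\psi(W^\circ)$. Then $\|Y^\circ\|_F\le n\sqrt m$ and
$$b(W):=\psi(W)-\psi(W^\circ)-\langle Y^\circ,W-W^\circ\rangle\le\bar{\mathcal P}(W)-\bar{\mathcal P}(W^\circ).$$
Define
$$T=\sup_W\big\{(\bar F-F)(W)-(\bar F-F)(W^\circ)-b(W)/2\big\}.$$
It follows that $\bar{\mathcal P}(\widehat W)-\bar{\mathcal P}(W^\circ)\le2[\mathcal P(\widehat W)-\min\mathcal P]+2T$.

We use the contraction inequality with an offset [16]. For independent uniform signs $\zeta_i$, 1-Lipschitz functions $f_i$, and arbitrary functions $q,u_i$, it states that
$$\mathbb E\sup_W\Big\{q(W)+\sum_i\zeta_if_i(u_i(W))\Big\}\le\mathbb E\sup_W\Big\{q(W)+\sum_i\zeta_iu_i(W)\Big\}.$$
Let $\Xi$ have columns $\sum_i\zeta_{t,i}x_t^i$. Symmetrization followed by contraction gives
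$$2\mathbb ET\le\mathbb E\sup_W\{4\langle\Xi,W-W^\circ\rangle-b(W)\}=\mathbb E\psi^*(Y^\circ+4\Xi)-\psi^*(Y^\circ).$$
By Jensen's inequality, replacing each sign by $\sqrt{\pi/2}$ times a standard normal can only increase this. Given the records, $4\Xi$ then becomes a Gaussian matrix $Z'$ whose independent columns have covariance trace at most $\nu=8\pi n$.

Let $\Pi$ project onto a subspace of dimension $\min(d,m)$ containing the columns of $Y^\circ$. Then
$$\|Y^\circ+Z'\|^2\le\|Y^\circ+\Pi Z'\|^2+\|Z'\|_F^2,\qquad \mathbb E\|Z'\|_F^2\le m\nu.$$
Adding independent centered Gaussian noise raises each column covariance of $\Pi Z'$ to $\nu\Pi$, and by convexity cannot decrease the expectation. Apply Lemma 1(d) in this subspace, with $\eta=\sqrt\nu$ and $D\le2m$. We get $\mathbb ET\le C(nm+n^{3/2}\sqrt m)$, and Theorem 1(a) completes the bound.

*Proof of the lower bound:* For the linear loss, the population excess is $\mathcal E(W;G)$ with $G$ now the matrix of expected record sums.

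Put $b=\frac15\max(\sqrt n,\min(n,\sigma))$ and let $a\in\{0,n/2\}$. For a coordinate vector $e$, let device $t$ draw records from $\{\pm e\}$ with mean $(a+b\zeta_t)e/n$. The transcript laws given $\zeta_t=\pm1$ satisfy two bounds:

- The Kullback-Leibler divergence per record is at most $\frac{16}7(2b/n)^2$. By Pinsker's inequality their distance is at most $2.2b/\sqrt n$.
- The samples can be coupled to differ in $b$ records on average. By (9) their distance is at most $0.51b\epsilon$.

At least one of these bounds is below $0.48$. Lemma 4(i) with $a=0$ and Lemma 4(ii) with $a=n/2$ give the lower bounds $cmb^2$ and $cnb\sqrt m$.

Next take $j_t$ as in (13). Independently make each record of device $t$ a draw from Lemma 5 with probability $j_t/n$, and zero otherwise. The mean matrix is again $M$. The random counts of nonzero records have expected sum of squares at most $2S$. Conditioning on their positions and applying Lemma 5 and Jensen's inequality shows that (13) still holds. Since $\mathcal E(W;M)\ge\frac12\|W-M\|_F^2$, we obtain the lower bound $c\min(\Gamma^2,d\sigma^2)$.

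If $\sigma\le n$, these three bounds cover all the stated terms. If $\sigma>n$, the first already has order $n^2m$. ∎

## VIII. Related Work

Objective (1) is due to Zhang and Yeung [2]. Smith et al. [3] brought it to federated learning with inexact local solvers and node dropping, and [1] added privacy. We know of no earlier matching bounds for it under privacy.

Other work on private personalization considers different objectives or trust models. Liu et al. [17] use record-level privacy for each device and analyze mean regularization for mean estimation. The methods in [18]–[20] protect whole clients or task models from one another. Krichene et al. [21] allocate users' budgets across skewed tasks. Recent papers [22], [23] give estimation guarantees in statistical models with a shared low-rank component and sparse local deviations.

For a single shared model with an untrusted server, optimal rates up to logarithms are given in [4], [5]. Private optimization in matrix norms is studied in [6], [24]. The Gaussian-width bound of Talwar, Thakurta and Zhang [6] is the strongest earlier result we know that applies to (1). The first two rows of the table in Section I are our instantiations of these general methods on the ball $\|W\|_*\le L\Gamma/(2\lambda)$, which contains the minimizer.

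Several of our tools come from elsewhere. The potential in (3) corresponds to the $\ell_{1/2}$ regularizer of Allen-Zhu, Liao and Orecchia [8] and to the isotropic case of Lehner's formula [9]. Its connection with Gaussian matrices is developed in [25]. Lemma 5 adapts the score attack [26] and van Trees arguments for distributed privacy [27], [28]. Theorem 5 uses offset symmetrization in the spirit of [29]. What is new is the rate (2), together with the estimates in terms of $\tau$, their use in a private accelerated scheme, and the two-group construction that makes the term $\sigma\Gamma_-$ necessary.

## IX. Conclusion

We have determined, up to absolute constants, the optimal accuracy of federated multi-task relationship learning under zCDP, for all sample sizes and all $\rho\le1/4$. Under $(\epsilon,\delta)$-DP our bounds differ by a factor of at most $O(\log(1/\delta))$. We do not claim that the number of rounds is optimal. The lower bounds assume that the server sees all messages and the final models, so they do not cover secure aggregation or models that are fine-tuned privately and never released.

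## Appendix A: Proof of Lemma 1

The function minimized in the definition of $N$ is jointly convex in $(u,Y)$. It has positive second derivative in $u$ and diverges at both ends of $(\|Y\|,\infty)$. Hence $N$ is convex, and it is smooth by the implicit function theorem.

Let $a_1\ge\dots\ge a_D$ be the eigenvalues of $\mathcal S(Y)$. They are the numbers $\pm s_i$ together with zeros, so $a_1=\|Y\|$ and $\sum_ia_i=0$. At the minimizing $u$, put
$$M=(uI-\mathcal S(Y))^{-1},\qquad r_i=\frac1{u-a_i},\qquad \omega=\sum_{i\ge2}r_i.$$
Stationarity says that $\eta^2\sum_ir_i^2=1$.

*Values.* Jensen's inequality gives $1\ge\eta^2D/u^2$. Cauchy-Schwarz then gives $N\le u+\eta\sqrt D\le2u$. The positive $a_i$ with $i\ge2$ have squares summing to $\tau(Y)^2$, so
$$u\omega=\sum_{i\ge2}(1+a_ir_i)\le D-1+\tau(Y)/\eta.$$
Therefore
$$\eta^2N\omega\le2\big(J(Y)-\eta^2\big).\tag{15}$$
With $x=\eta r_1\in(0,1]$, we have
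$$N-a_1=\eta(1-x)^2/x+\eta^2\omega,\qquad (1-x)^2\le1-x^2=\eta^2\sum_{i\ge2}r_i^2\le x\eta\omega.$$
Thus $0\le N-\|Y\|\le2\eta^2\omega$. In particular $N\ge0$, so $H$ is convex. By (15),
$$\psi^*\le H\le\psi^*+4J.\tag{16}$$

*Gradient.* The envelope theorem gives $\langle\nabla N,E\rangle=\eta^2\operatorname{tr}(M^2\mathcal S(E))$. The matrix $\eta^2M^2$ is positive semidefinite with trace one, so $\|\nabla N\|_*\le1$. Moreover,
$$\langle\nabla N,Y\rangle=u-\eta^2\sum_ir_i=N+2\eta-2\eta^2r_1-2\eta^2\omega\ge N-2\eta^2\omega.$$
Since $\nabla H=N\nabla N$, it follows that
$$H^*(\nabla H(Y))=N\langle\nabla N,Y\rangle-\tfrac12N^2\ge\psi(\nabla H(Y))-4J(Y).\tag{17}$$

*Trace of the Hessian.* Let $q_i=(x_i,y_i)\in\mathbb R^d\times\mathbb R^m$ be orthonormal eigenvectors of $\mathcal S(Y)$. For a direction $E$, put $\beta=q_1^T\mathcal S(E)q_1$ and $B=\mathcal S(E)-\beta I$. Using $u+s\beta$ in the definition of $N(Y+sE)$ gives an upper bound for small $|s|$, with equality at $s=0$. Comparing second derivatives,
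$$\nabla^2N[E,E]\le2\eta^2\operatorname{tr}(MBMBM)=2\eta^2\sum_{i,j}r_i^2r_j\,(q_i^TBq_j)^2 .$$
The term $(1,1)$ vanishes by the choice of $\beta$.

We have $q_i^T\mathcal S(E)q_j=\langle E,x_iy_j^T+x_jy_i^T\rangle$, and $\|x_iy_j^T+x_jy_i^T\|_F\le1$ by Cauchy-Schwarz. Summing over the $dm$ coordinate matrices $E$ therefore gives $\sum_E(q_i^TBq_j)^2\le4$. Hence
$$\operatorname{tr}\nabla^2N\le8\eta^2\sum_{(i,j)\ne(1,1)}r_i^2r_j=8\Big(\omega+\eta^2r_1\sum_{i\ge2}r_i^2\Big)\le16\omega.$$
By (15),
$$\operatorname{tr}\nabla^2H=\|\nabla N\|_F^2+N\operatorname{tr}\nabla^2N\le1+16N\omega\le32J(Y)/\eta^2.\tag{18}$$

*Passing to $h$.* The Moreau envelope $h$ of a smooth convex function is convex and smooth, has a $(1/\kappa)$-Lipschitz gradient, and has conjugate $\varphi=H^*+\frac\kappa2\|\cdot\|_F^2$. By (16), $H^*\le\psi$, which proves (a).

The minimizer $U$ in (3) satisfies $Y=U+\kappa\nabla H(U)$ and $\nabla h(Y)=\nabla H(U)$. Differentiating,
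$$\nabla^2h(Y)=\nabla^2H(U)\big(I+\kappa\nabla^2H(U)\big)^{-1}\preceq\nabla^2H(U).$$
Let $U=\sum_is_ip_iv_i^T$ be a singular value decomposition, and let $u$ now be the minimizer associated with $U$. The gradient formula gives
$$\nabla H(U)=N(U)\,\eta^2\sum_i\big[(u-s_i)^{-2}-(u+s_i)^{-2}\big]p_iv_i^T .$$
All coefficients are nonnegative. Thus the singular values of $Y$ dominate those of $U$, and $J(U)\le J(Y)$. Now (17) proves (b), and (18) gives $\operatorname{tr}\nabla^2h(Y)\le32J(Y)/\eta^2$.

Since $h$ has bounded Hessian, the heat equation gives
$$\mathbb Eh(Y+sZ)-h(Y)=\frac12\int_0^{s^2}\mathbb E\operatorname{tr}\nabla^2h(Y+\sqrt tZ)\,dt.$$
For $t\le s^2$ we have $\mathbb EJ(Y+\sqrt tZ)\le J(Y)+\eta sD$, which proves (c).

Finally, take $s=\eta$ in (c) and let $\kappa\downarrow0$, so that $h\uparrow H$. This gives $\mathbb EH(Y+\eta Z)\le H(Y)+32J(Y)$. Together with (16), it proves (d). ∎

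## Appendix B: Proof of Lemma 5

Fix $\theta$. The score $s(z)$ of one nonzero record has coordinates $(z_l-\theta_l)/(1-\theta_l^2)$. It has mean zero, covariance at most $\frac43I$, and squared norm at most $4d$.

Let $S_t$ be the sum of the scores at device $t$. Put $U_t(\mathcal T)=\mathbb E[S_t\mid\mathcal T]$ and $I_t=\mathbb E\|U_t\|^2$. The score of the transcript is $\sum_tU_t$. By the rectangle property, $\mathbb E\langle U_t,U_{t'}\rangle=\mathbb E\langle S_t,S_{t'}\rangle=0$ for $t\ne t'$. So the trace of the transcript's Fisher information is $\sum_tI_t$.

Fix one nonzero record $z$ of device $t$. Let $\mathcal T'$ be the transcript when $z$ is replaced by an independent copy. Define
$$X=\langle s(z),U_t(\mathcal T)\rangle,\qquad X'=\langle s(z),U_t(\mathcal T')\rangle.$$
Then $\mathbb EX'=0$, $\mathbb EX'^2\le\frac43I_t$ and $\mathbb EX^2\le4dI_t$.

Let $p,q$ be densities of $(z,\mathcal T)$ and $(z,\mathcal T')$. These laws are mixtures, with the same weights, of laws on neighboring datasets. They therefore inherit the privacy inequalities.

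Under zCDP, $\chi^2(p\|q)\le e^{2\rho}-1\le\epsilon^2$. Cauchy-Schwarz gives $\mathbb EX\le\epsilon(\mathbb EX'^2)^{1/2}$.

Under $(\epsilon,\delta)$-DP, put $r=(p-e^\epsilon q)_++(q-e^\epsilon p)_+$. Then
$$|p-q|\le(e^\epsilon-1)q+r,\qquad r\le p+q,\qquad \int r\le2\delta.$$
Cauchy-Schwarz now gives
$$\mathbb EX\le2\epsilon(\mathbb EX'^2)^{1/2}+\big(2\delta(\mathbb EX^2+\mathbb EX'^2)\big)^{1/2}.$$

In both cases $\mathbb EX\le C\sqrt{(\epsilon^2+\delta d)I_t}$. Summing over the $j_t$ records and using $I_t=\mathbb E\langle S_t,U_t\rangle$, we obtain
$$I_t\le Cj_t^2(\epsilon^2+\delta d).$$

The transcript law is a finite mixture with smooth positive weights in $\theta$. The prior vanishes at the boundary and has Fisher information $4\pi^2$ per coordinate. The multivariate van Trees inequality [15] therefore applies and gives
$$\mathbb E\|\hat\theta-\theta\|^2\ge\frac{d^2}{\mathbb E_\theta\sum_tI_t+4\pi^2d}.$$
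Substituting the bound on $I_t$ proves the lemma. ∎
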